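# Tight Bounds for Restricted Assignment with a Large Feasibility Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

In the restricted assignment problem, each job has a single processing time and may run only on some of the machines. The goal is to minimize the makespan. Mordechai bounded the achievable makespan in terms of the average machine load $L_{opt}$ and the *feasibility parameter* $\varphi$, the smallest fraction of the machines that is open to a job. With $\theta=L_{opt}/(\varphi T_{opt})$, where $T_{opt}$ is the optimal makespan, that bound gives the approximation ratio $1+\theta$. We ask for the best possible ratio as a function of $\theta$.

We answer this question for $\theta\le 2$. The best ratio is $1$ up to $\theta=\frac12$, equals $\frac12+\theta$ up to $\theta=1$, and then stays at $\frac32$. In the last range our algorithm is randomized and loses an arbitrarily small fixed $\epsilon$. The matching lower bounds are NP-hardness results.

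In particular, if every job can run on at least half of the machines, then restricted assignment has a randomized polynomial-time $(\frac32+\epsilon)$-approximation, for arbitrary processing times and arbitrary load. Any ratio below $\frac32$ is NP-hard on these instances.

## 1 Introduction

### 1.1 Scheduling with Assignment Restrictions

A set $\mathcal J$ of $n$ jobs is to be distributed over a set $\mathcal M$ of $m$ machines. Job $j$ has a positive integer size $p_j$ and a nonempty set $\mathcal M_j$ of *feasible* machines, one of which must process it. The *load* of a machine is the total size of its jobs. We seek a schedule whose largest load, the *makespan*, is as small as possible. This is the *restricted assignment problem*. It is the case $p_{ij}\in\{p_j,\infty\}$ of scheduling on *unrelated machines*, where job $j$ takes an arbitrary time $p_{ij}$ on machine $i$.

Let $T_{opt}$ be the optimal makespan, and put

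$$P=\sum_j p_j,\qquad d=\min_j|\mathcal M_j|,\qquad L_{opt}=\frac Pm,\qquad \varphi=\frac dm .$$

Mordechai [M15] showed how to find a schedule of makespan at most $p_{max}+L_{opt}/\varphi$, where $p_{max}$ is the largest size; see also [AMS14]. This bound singles out the quantity

$$\theta=\frac{L_{opt}}{\varphi\,T_{opt}}=\frac{P}{d\,T_{opt}},$$

which we call the *load ratio* of the instance. Since $L_{opt}\le T_{opt}$, we always have $\theta\le1/\varphi$.

The resulting approximation ratio $1+\theta$ beats the general ratio $2$ only if $\theta<1$. Thus it gives no improvement when the optimal schedule keeps all machines busy, even if each job is feasible on 99% of them. It is natural to ask what the true dependence on $\theta$ is, and whether a large feasibility parameter helps without any assumption on the load.

### 1.2 Related Work

**Unrelated Machines.** Lenstra, Shmoys and Tardos [LST90] gave a $2$-approximation and proved that ratios below $\frac32$ are NP-hard. A recent preprint [AB26] gives conditional evidence that $2$ is the best possible constant. The feasibility parameter was introduced in [AMS14, M15], where job $j$ is called feasible on machine $i$ if $p_{ij}\le T_{opt}$. These works give the bound $T_{opt}+L_{opt}/\varphi$ when $\varphi$ is sufficiently large, where $L_{opt}$ is the least average load of an optimal schedule.

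**Restricted Assignment.** The lower bound $\frac32$ holds here as well. Svensson [S12] showed how to estimate the optimal value within $\frac{33}{17}+\epsilon$. Jansen and Rohwedder [JR20] find a schedule within $\frac{11}6+\epsilon$ in quasi-polynomial time.

Polynomial-time ratios below $2$ are known for several special cases. These include two job sizes [CKL15, A16], and *graph balancing*, in which $|\mathcal M_j|\le2$ and the ratio is $\frac74$ [EKS08]. When both restrictions hold, the optimal ratio $\frac32$ is attained [HO16]. We allow arbitrary sizes and assume nothing about the sets $\mathcal M_j$ except their cardinality.

| Result | Authors | Restrictions |
|---|---|---|
| $2$-approximation | [LST90] | none |
| $(\frac{11}6+\epsilon)$-approximation | [JR20] | quasi-polynomial time |
| $\frac74$-approximation | [EKS08] | at most two machines per job |
| $(1+\theta)$-approximation | [AMS14, M15] | none |
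| $\max\{1,\frac12+\theta\}$-approximation | This work | none |
| $(\frac32+\epsilon)$-approximation | This work | $\theta\le2$, e.g. $\varphi\ge\frac12$; randomized |
| $(\frac{7+\theta}6+\epsilon)$-approximation | This work | $2\le\theta\le5$; randomized |
| Hard below $\min\{\frac32,\frac12+\theta\}$ | This work | $\theta>\frac12$; even for $\varphi$ close to $1$ |

*Table 1: Results for the restricted assignment problem.*

**Techniques.** Our main algorithm follows the line of work on dense instances of hard problems [AKK99]. Its partition of the machines is built by the energy-increment argument behind the weak regularity lemma of Frieze and Kannan [FK99]. Splitting by the level sets of the current estimate is borrowed from multicalibration [HKRR18]. The use of exact matching to meet several numerical targets at once appears in [PY00].

### 1.3 Main Results

We first observe, in Section 3, that a matching followed by list scheduling has ratio $\max\{1,\frac12+\theta\}$.

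Our main result is in Section 4. For every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm that finds, for every restricted assignment instance, a schedule of makespan at most

$$(1+\epsilon)\max\Big\{\tfrac32T_{opt},\ \tfrac76T_{opt}+\frac{L_{opt}}{6\varphi}\Big\}.$$

Up to the factor $1+\epsilon$, the ratio is $\frac32$ for $\varphi\ge\frac12$, is $\frac53$ for $\varphi\ge\frac13$, and is below $2$ for $\varphi>\frac15$. The exponent of the running time grows rapidly with $1/\epsilon$.

Section 5 gives the lower bounds. Together, these results have the following consequence.

**Corollary 1.1.** *Assume $NP\ne RP$, and fix $0<\theta\le2$. The infimum of the ratios attainable in randomized polynomial time on restricted assignment instances of load ratio at most $\theta$ is*

$$\begin{cases}1&\text{if }\theta\le\frac12,\\[2pt] \frac12+\theta&\text{if }\frac12\le\theta\le1,\\[2pt] \frac32&\text{if }1\le\theta\le2.\end{cases}$$

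*For every fixed $\varphi\in[\frac12,1)$, the infimum on instances with feasibility parameter at least $\varphi$ is $\frac32$.*

Section 5 also shows that on unrelated machines the ratio $1+\theta$ cannot be improved for $\theta\le\frac12$, unless $P=NP$. In this range, restricted assignment is solvable exactly.

## 2 Preliminaries

For $g\in\mathbb R^{\mathcal M}$ and $S\subseteq\mathcal M$, write $g(S)=\sum_{i\in S}g_i$. The norm $\|g\|$ is Euclidean, and $t^+=\max\{t,0\}$. If $\Pi$ is a partition of $\mathcal M$ into *classes*, then $g^\Pi$ is obtained by replacing each entry of $g$ by the average over its class. This is the orthogonal projection of $g$ onto the vectors that are constant on each class.

A *partial assignment* consists of numbers $x_{ij}\ge0$, for $i\in\mathcal M_j$, with $\sum_ix_{ij}\le1$ for every job $j$. It puts *volume* $\sum_jp_jx_{ij}$ on machine $i$. We use two known results.

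**Theorem 2.1** [ST93]. *Suppose that $\sum_ix_{ij}=1$ for every job $j$ in a given set. These jobs can be assigned integrally, in polynomial time, so that each machine $i$ receives*

1. *only jobs with $x_{ij}>0$, and at most $\lceil\sum_jx_{ij}\rceil$ of them;*
2. *total size at most $\sum_jp_jx_{ij}+\max\{p_j:x_{ij}>0\}$.*

**Theorem 2.2** [MVV87, CGM92]. *Given a bipartite graph, nonnegative integer edge weights written in unary, and a target weight, a randomized polynomial-time algorithm finds with high probability a perfect matching of exactly the target weight, if one exists.*

Theorem 2.2 extends to matchings that cover one side of the graph and meet targets for a constant number of polynomially bounded integer weight functions. To see this, pad the smaller side with dummy vertices whose edges have weight zero, shift each function to make it nonnegative, and use the functions as the digits of a single weight in a polynomially large base.

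Our algorithms receive an integer guess $T$ for the makespan. Whenever $T\ge T_{opt}$, they return a schedule of makespan at most $B(T)$, for an explicit increasing function $B$. Binary search then finds a value $T\le T_{opt}$ for which the returned schedule meets the bound $B(T)\le B(T_{opt})$. We therefore assume throughout that a schedule of makespan at most $T$ exists.

## 3 A Better Bound for Small Load Ratio

**Theorem 3.1.** *For every restricted assignment instance, a schedule of makespan at most $\max\{T_{opt},\,\frac12T_{opt}+L_{opt}/\varphi\}$ can be found in deterministic polynomial time.*

*Proof.* In a schedule of makespan at most $T$, the jobs larger than $T/2$ run on distinct machines. Hence we can assign them to distinct feasible machines by bipartite matching, and no load exceeds $T$.

Add the other jobs one at a time, each on its least loaded feasible machine. The job has at least $d$ feasible machines, whose total load is at most $P$. So the new load of the chosen machine is at most $P/d+T/2$. ∎

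## 4 A $(\frac32+\epsilon)$-Approximation Algorithm for Load Ratio at Most 2

### 4.1 Algorithm

The algorithm partitions the machines into a constant number of classes. It places the large jobs so that each class receives the same total size of large jobs as in a schedule of makespan $T$. Inside a class, large jobs may collide with small jobs, and some small jobs must be removed.

We show that each class nevertheless keeps about $\frac56$ of its load. Consequently, for almost every job, so much load stays *outside* a chosen set of $d$ feasible machines that this set cannot fill up. The removed jobs can therefore be put back greedily.

**Normalization.** If $P>5dT$, we return the $2$-approximation of [LST90], whose makespan is at most $2T<\frac76T+\frac P{6d}$. Otherwise we scale so that $T=1$, and then

$$P\le5d .$$

Assume that $1/\epsilon$ is a multiple of $6$, and put $\delta=\epsilon^2/10$. Round every size above $\frac13$ down to a multiple of $\epsilon$. Undoing this multiplies any load by at most $1+3\epsilon$. From now on, $p_j$ and $P$ refer to the rounded instance.

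A job is *large* if $p_j>\frac13$, and *small* otherwise. For each job, fix a set $N_j\subseteq\mathcal M_j$ of exactly $d$ machines.

**Placements.** Give each machine two slots. The first accepts any feasible large job, and the second accepts any feasible large job of size at most $\frac12$. A *placement* puts all large jobs in distinct slots. For a placement, let $\ell_i\le\frac32$ be the load of machine $i$, and let

$$e_i=\mathbf 1[\text{the second slot of }i\text{ is occupied}]-\mathbf 1[\text{the first slot of }i\text{ holds a job of size}\le\tfrac23].$$

Fix a schedule $\sigma^*$ of makespan at most $1$. It has at most two large jobs on each machine. Putting the larger, or only, one in the first slot gives a placement, whose vectors we denote by $\ell^*$ and $e^*$. If two large jobs share a machine in $\sigma^*$, both are smaller than $\frac23$. Hence

$$\ell^*_i\le1\quad\text{and}\quad e^*_i\le0\qquad\text{for all }i. \tag{1}$$

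**Trimming.** Consider a machine with large load $\ell>0$ that also holds fractions of small jobs, of total volume $w\le1$. To *trim* it, we discard some of these fractions as follows.

- If $\ell>\frac76$, discard all of them.
- If $\frac34<\ell\le\frac76$, let $c=\frac32-\ell$. Divide the small jobs into those of size at most $c/2$ and the rest. Keep volume $\min\{w/2,c/2\}$ from the group that has more volume on this machine, and discard everything else.
- If $\frac13<\ell\le\frac34$, keep volume $\min\{w,\frac76-\ell\}$.

In the description below, to *guess* a value is to try all possibilities. A branch in which some step cannot be carried out is abandoned, and the best schedule over all branches is returned.

---

**Algorithm $\mathcal A_{FEAS}$**

1. Compute the partition $\Pi_0$ of Lemma 4.2.

2. Guess an integer $0\le\tau<25/\delta^2$. For $t=0,\dots,\tau$:

   (a) Guess $\ell^*(C)$ for every $C\in\Pi_t$. This determines $y^t=(\ell^*)^{\Pi_t}$.

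   (b) By maximum flow, find a partial assignment $x^t$ of the small jobs of maximum volume, in which the volume $v^t_i$ on machine $i$ is at most $1-y_i^t$. Let $R^t$ be the set of machines on the source side of a minimum cut.

   (c) Obtain $\Pi_{t+1}$ by splitting the classes of $\Pi_t$ according to membership in $R^t$ and the value $\lfloor v^t_i/\delta\rfloor$.

3. Let $\Pi=\Pi_{\tau+1}$, $x=x^\tau$ and $v=v^\tau$. Guess $\ell^*(C)$ and $e^*(C)$ for every $C\in\Pi$, and let $y=(\ell^*)^\Pi$. Using Theorem 2.2, find a placement with $\ell(C)=\ell^*(C)$ and $e(C)=e^*(C)$ for every $C\in\Pi$.

4. For each $C\in\Pi$, let $w_C=\min_{i\in C}\min\{v_i,1-y_i\}$. On every machine $i\in C$ with $\ell_i>0$, reduce the small volume to $w_C$ and then trim. Let $z$ be the resulting vector of total loads.

5. Call a job $j$ *bad* if $|z(N_j)-z^\Pi(N_j)|>\delta d$, and *good* otherwise. Discard all fractions of bad small jobs. Then, for each bad small job $j$ with $p_j>\epsilon$:

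   (a) Choose an unmarked machine $i\in N_j$ whose second slot does not hold a bad job. Mark it, discard its fractional jobs, and assign $j$ to it.

   (b) If the second slot of $i$ holds a job $k$, choose an unmarked machine $i'\in N_k$ with $z_{i'}\le1+\epsilon$. Mark it, discard its fractional jobs, and move $k$ to it.

6. Let $F=\frac56+\frac P{6d}+\epsilon$. For each good small job $j$, distribute its unassigned part fractionally over machines of $N_j$ with load below $F$, without raising any load above $F$.

7. Round the good small jobs by Theorem 2.1.

8. Assign each bad job $j$ with $p_j\le\epsilon$ to the machine of $N_j$ that has so far received the least volume in this step.

---

### 4.2 Analysis

**Theorem 4.1.** *For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm for restricted assignment that, with high probability, returns a schedule of makespan at most*

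$$(1+\epsilon)\max\Big\{\tfrac32T_{opt},\ \tfrac76T_{opt}+\frac{L_{opt}}{6\varphi}\Big\}.$$

The proof rests on five lemmas. The first supplies a partition whose class averages predict the load on most of the sets $N_j$.

**Lemma 4.2.** *A partition $\Pi_0$ of $\mathcal M$ with $O_\delta(1)$ classes and the following property can be computed in polynomial time. For every refinement $\Pi$ of $\Pi_0$ and every $z$ with $\|z\|^2\le8d$, the jobs $j$ with $|z(N_j)-z^\Pi(N_j)|>\delta d$ have total size at most $\delta d$.*

*Proof.* Put $\eta=\delta^6/320$. We maintain a subspace $W\subseteq\mathbb R^{\mathcal M}$, initially $\{0\}$. Let $r_j$ be the projection of the indicator vector of $N_j$ onto $W^\perp$, so that $\|r_j\|^2\le d$. As long as some job $k$ satisfies

$$\sum_jp_j\langle r_j,r_k\rangle^2>\eta d^3,$$

add the indicator vector of $N_k$ to $W$.

The potential $\sum_jp_j\|r_j\|^2$ starts at $Pd\le5d^2$. Each addition decreases it by $\sum_jp_j\langle r_j,r_k\rangle^2/\|r_k\|^2>\eta d^2$. Hence at most $5/\eta$ sets are added. Let $\Pi_0$ group the machines by their membership in these sets.

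At termination, the matrix $G=\sum_jp_jr_jr_j^{\top}$ has squared Frobenius norm

$$\sum_{j,k}p_jp_k\langle r_j,r_k\rangle^2\le5\eta d^4=(\delta^3d^2/8)^2 .$$

The vector $g=z-z^\Pi$ sums to zero on every class of $\Pi_0$, so it is orthogonal to $W$. Thus $g(N_j)=\langle g,r_j\rangle$. Since $\|g\|^2\le\|z\|^2\le8d$,

$$\sum_jp_j\,g(N_j)^2=g^\top Gg\le\frac{\delta^3d^2}8\cdot8d=\delta^3d^3 .$$

A job with $|g(N_j)|>\delta d$ contributes more than $p_j\delta^2d^2$ to this sum, which proves the claim. ∎

Next we show that the small jobs almost fit alongside the class averages of $\ell^*$.

**Lemma 4.3.** *For some choice of $\tau$, if the other guesses are correct, then*

1. *$x$ leaves small volume at most $\delta d$ unassigned, and*
2. *$\sum_i(y_i+v_i-1)^+\le\delta d$.*

*Proof.* Consider $25/\delta^2$ rounds of Step 2 with correct guesses. The vectors $y^t$ are projections of $\ell^*$ onto nested subspaces. By (1),

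$$\sum_t\|y^{t+1}-y^t\|^2\le\|\ell^*\|^2\le P\le5d .$$

Choose $\tau$ with $\|y^{\tau+1}-y^\tau\|^2\le\delta^2d/5$, and recall that $y=y^{\tau+1}$. By the Cauchy–Schwarz inequality,

$$|y(S)-y^\tau(S)|\le\delta d\qquad\text{whenever }|S|\le5d. \tag{2}$$

Let $R=R^\tau$, and let $s$ be the total size of the small jobs with $\mathcal M_j\subseteq R$. By the max-flow min-cut theorem, the unassigned volume equals $s-|R|+y^\tau(R)$. This is nonnegative, so $|R|\le s+y^\tau(R)\le P\le5d$.

The schedule $\sigma^*$ shows that $s+\ell^*(R)\le|R|$. Also $\ell^*(R)=y(R)$, because $R$ is a union of classes of $\Pi$. So the unassigned volume is at most $y^\tau(R)-y(R)$, and (2) gives the first claim.

For the second claim, let $S=\{i:y_i+v_i>1\}$. Then $|S|\le y(\mathcal M)+v(\mathcal M)\le P\le5d$. Since $v_i\le1-y_i^\tau$, the sum in question is at most $y(S)-y^\tau(S)\le\delta d$. ∎

From now on we follow the branch given by Lemma 4.3. In this branch the placement required in Step 3 exists, because the placement of $\sigma^*$ qualifies. The placement actually found may differ from it on every machine. We will use only that

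$$\ell^\Pi=y\le1\qquad\text{and}\qquad e(C)\le0\quad\text{for all }C\in\Pi. \tag{3}$$

Call a machine with large load $\ell\le\frac32$ *safe* if one of the following holds:

- (i) It has no small jobs.
- (ii) The sum of $\ell$, its small volume, and the size of its largest small job is at most $\frac32$.
- (iii) Its fractions of small jobs sum to at most $1$, and $\ell\le\frac76$.

Discarding fractions preserves safety. After rounding by Theorem 2.1, a safe machine has load at most $\frac32$.

**Lemma 4.4.** *Let $h(w)=\big(6w(1-w)-\frac76\big)^+$. Suppose that a machine with placement values $\ell>0$ and $e$, and with small volume $w\in[0,1]$, is trimmed. Then it becomes safe, and the discarded volume $\Lambda$ satisfies*

$$6(1-w)\Lambda\le\ell+h(w)\,e .$$

*Proof.* Note that $0\le h(w)\le\frac13$. We repeatedly use $ab\le(a+b)^2/4$. Each quadratic inequality in $\ell$ below holds at both ends of the relevant interval, and hence throughout it by convexity.

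*Case 1: $\ell>\frac76$.* The machine satisfies (i), and $\Lambda=w$. Both slots are occupied and the first job is larger than $\frac23$, so $e=1$. Thus $6(1-w)\Lambda\le\frac76+h(w)\le\ell+h(w)e$.

*Case 2: $\frac34<\ell\le\frac76$.* The kept volume is at most $c/2$. If the kept jobs have size at most $c/2$, then (ii) holds. Otherwise their fractions sum to less than $1$, and (iii) holds.

Since $e=-1$ would force $\ell\le\frac23$, we have $e\ge0$. So it suffices to show that $6(1-w)\Lambda\le\ell$. Here $\Lambda=\max\{\frac w2,\ w-\frac34+\frac\ell2\}$, and

$$6(1-w)\tfrac w2\le\tfrac34\le\ell,\qquad 6(1-w)\big(w-\tfrac34+\tfrac\ell2\big)\le\tfrac3{32}(1+2\ell)^2\le\ell .$$

*Case 3: $\frac13<\ell\le\frac34$.* The machine satisfies (ii), and $\Lambda=(w+\ell-\frac76)^+$. Since $e\ge-1$, it suffices to show that $6(1-w)\Lambda\le\ell-h(w)$. This is clear if $\Lambda=0$. Otherwise,

$$6(1-w)\Lambda\le\tfrac32\big(\ell-\tfrac16\big)^2\le\ell$$

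and

$$6(1-w)(\Lambda+w)=3(2-2w)\big(2w+\ell-\tfrac76\big)\le\tfrac34\big(\ell+\tfrac56\big)^2\le\ell+\tfrac76 .$$

The first inequality is the claim when $h(w)=0$, and the second is the claim when $h(w)>0$. ∎

By (3), the terms $h(w)e$ contribute nothing positive when summed over a class. This is the reason for matching $e^*$ as well as $\ell^*$ in Step 3.

**Lemma 4.5.** *After Step 4, all machines are safe and the bad jobs have total size at most $\delta d$. Every good job $j$ satisfies*

$$z(N_j)\le(1+2\delta)d\qquad\text{and}\qquad z(\mathcal M\setminus N_j)\ge\tfrac56(P-d)-19\delta d .$$

*Proof.* Trimmed machines are safe by Lemma 4.4. Any other machine has $\ell_i=0$ and $v_i\le1$, so it is safe too. In particular $z_i\le\frac32$, which gives $\|z\|^2\le\frac32P\le8d$. Lemma 4.2 now bounds the total size of the bad jobs.

Let $\xi_i$ be the volume removed from machine $i$ when reducing to $w_C$, and let $\Lambda_i$ be the volume removed by trimming. Both are zero if $\ell_i=0$. Then $z=\ell+v-\xi-\Lambda$.

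Within a class the values $v_i$ differ by at most $\delta$, so $\xi_i\le\delta+(y_i+v_i-1)^+$. At most $3P\le15d$ machines hold large jobs. By Lemma 4.3,

$$\xi(\mathcal M)\le16\delta d. \tag{4}$$

Let $a=y+v^\Pi$ be the vector of average loads before Step 4. We claim that

$$\Lambda^\Pi\le a/6. \tag{5}$$

Fix a class $C$. Write $w=w_C$, and let $y_C$ be the common value of $y$ on $C$, so that $y_C+w\le1$. If $w=1$, then $C$ holds no large jobs and $\Lambda(C)=0$. Otherwise, sum the inequality of Lemma 4.4 over $C$; it holds trivially where $\ell_i=0$. By (3), we get $6(1-w)\Lambda(C)\le|C|\,y_C$. Hence

$$\frac{\Lambda(C)}{|C|}\le\frac{y_C}{6(1-w)}\le\frac{y_C+w}6,$$

where the last step uses $(y_C+w)(1-w)-y_C=w(1-w-y_C)\ge0$. Since $w$ is at most the average of $v$ on $C$, this proves (5).

It follows that $\frac56a-\xi^\Pi\le z^\Pi\le a$. By Lemma 4.3 and the convexity of $t\mapsto t^+$,

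$$a(\mathcal M)\ge P-\delta d,\qquad a(N_j)\le d+\sum_i(a_i-1)^+\le(1+\delta)d .$$

Together with (4), this gives

$$z^\Pi(N_j)\le(1+\delta)d,\qquad z^\Pi(\mathcal M\setminus N_j)\ge\tfrac56(P-d-2\delta d)-16\delta d .$$

The vectors $z$ and $z^\Pi$ have the same total. For a good job, replacing $z^\Pi$ by $z$ therefore changes each left-hand side by at most $\delta d$. ∎

**Lemma 4.6.** *Steps 5 and 6 can be carried out.*

*Proof.* At most $\delta d/\epsilon$ bad jobs are larger than $\epsilon$. So Step 5 marks at most $2\delta d/\epsilon=\epsilon d/5$ machines.

At most $3\delta d$ machines hold a bad large job. Since $\epsilon/5+3\delta<1$, the machine required in Step 5(a) exists.

In Step 5(b), job $k$ is good. By Lemma 4.5, the number of machines $i'\in N_k$ with $z_{i'}\le1+\epsilon$ is at least

$$d-\frac{(1+2\delta)d}{1+\epsilon}=\frac{(\epsilon-2\delta)d}{1+\epsilon}>\frac{\epsilon d}5 .$$

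So one of them is unmarked.

Suppose now that Step 6 cannot finish a good job $j$. Then every machine of $N_j$ has load at least $F$. Compared with $z$, the unmarked machines have lost at most $\delta d$ in total, and each marked machine has lost at most $\frac32$. By Lemma 4.5, the total load is therefore at least

$$Fd+\tfrac56(P-d)-20\delta d-\tfrac3{10}\epsilon d=P+\big(\tfrac7{10}\epsilon-2\epsilon^2\big)d .$$

As $\epsilon\le\frac16$, this exceeds $P$, which is impossible. ∎

**Proof of Theorem 4.1.** By Lemma 4.6, the branch under consideration assigns every job. We first bound the loads after Step 7.

- A machine that received volume in Step 6 had load at most $F$ before rounding. Its load is now at most $F+\frac13=\frac76+\frac P{6d}+\epsilon$.
- Any other marked machine holds no fractional jobs. Its load is at most $1+\frac13$ if it was marked in Step 5(a), and at most $\frac32+\epsilon$ if it was marked in Step 5(b).
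- Any remaining machine was safe before rounding, so its load is at most $\frac32$.

The jobs of Step 8 have total size at most $\delta d$, and each chooses among $d$ machines. So this step adds at most $\delta+\epsilon$ to any load. The makespan is thus at most $\max\{\frac32,\frac76+\frac P{6d}\}+3\epsilon$.

Rounding the sizes did not increase $P$. In the original instance, the makespan is therefore at most

$$(1+3\epsilon)(1+2\epsilon)\max\Big\{\tfrac32T,\ \tfrac76T+\frac P{6d}\Big\}.$$

The leading factor is at most $1+6\epsilon$, and $P/d=L_{opt}/\varphi$. Rescaling $\epsilon$ and searching over $T$ gives the stated bound.

It remains to bound the running time. Step 2 has $O_\epsilon(1)$ rounds, and each multiplies the number of classes by at most $2(1/\delta+1)$. So all partitions have $O_\epsilon(1)$ classes, and only $O_\epsilon(1)$ numbers are guessed. Each $\ell^*(C)$ is a multiple of $\epsilon$ in $[0,|C|]$, and each $e^*(C)$ is an integer in $[-|C|,0]$. Hence there are polynomially many branches.

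A placement is a matching of the large jobs into the slots. The quantities $\ell(C)/\epsilon$ and $e(C)$ are sums of integer edge weights of absolute value at most $1/\epsilon$. So Step 3 is an instance of the extension of Theorem 2.2 given in Section 2. Its failure probability can be made exponentially small by repetition. All other steps are deterministic and take polynomial time. ∎

## 5 Hardness of Approximation

Both reductions start from the following NP-complete problem [LST90, EKS08]: given a restricted assignment instance $\mathcal I_0$ with sizes in $\{\frac12,1\}$, decide whether it has a schedule of makespan at most $1$. Any schedule of $\mathcal I_0$ with makespan below $\frac32$ has makespan at most $1$.

Let $m_0$ be the number of machines of $\mathcal I_0$. We may assume that its total size is at most $m_0$. We may also assume that some job has size $1$, by adding such a job on a machine of its own. The rational sizes below can be scaled to integers.

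**Theorem 5.1.** *Fix $\theta>\frac12$, $\varphi<1$ and $\rho<\min\{\frac32,\frac12+\theta\}$. It is NP-hard to approximate restricted assignment within $\rho$ on instances with load ratio at most $\theta$ and feasibility parameter at least $\varphi$.*

*Proof.* Choose a rational $a$ with $\frac12<a<\min\{1,\theta\}$ and $\rho<a+\frac12$. Add to $\mathcal I_0$ a set of $D$ new machines, and $D$ new jobs of size $a$ that are feasible exactly on the new machines. Make every old job feasible on all new machines as well.

The resulting instance has $d=D$ and $T_{opt}\ge1$. Its feasibility parameter is $D/(D+m_0)$, and its load ratio is at most $a+m_0/D$. Both requirements are met for some $D=O(m_0)$.

If $\mathcal I_0$ is a yes-instance, then $T_{opt}=1$. Conversely, consider a schedule of makespan below $a+\frac12$. No two new jobs share a machine, so each new machine holds exactly one of them and has no room for an old job. The old jobs are thus scheduled on the old machines with makespan below $\frac32$, and $\mathcal I_0$ is a yes-instance. ∎

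Corollary 1.1 follows from Theorems 3.1, 4.1 and 5.1, together with the inequality $\theta\le1/\varphi$. The next result shows that Theorem 3.1 does not carry over to unrelated machines.

**Theorem 5.2.** *Fix $0<\theta\le\frac12$, $\varphi<1$ and $\rho<1+\theta$. Unless $P=NP$, there is no polynomial-time $\rho$-approximation for unrelated machines on instances with load ratio at most $\theta$ and feasibility parameter at least $\varphi$.*

*Proof.* Choose a rational $0<a<\theta$ and an integer $K\ge2$ with $\rho<1+a(1-\frac1K)$. Add $D$ new machines to $\mathcal I_0$, on which every old job takes time $1$. Each new machine *owns* $K$ new jobs. These take time $a/K$ on their owner, time $1$ on the other new machines, and infinite time on the old machines.

If $\mathcal I_0$ is a yes-instance, then $T_{opt}=1$ and every job is feasible on all new machines. Some optimal schedule has total load at most $aD+m_0$. So the instance lies in the stated class for some $D=O(m_0)$, and a $\rho$-approximation returns a makespan below $1+a(1-\frac1K)$.

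Conversely, consider any schedule with such a makespan. Let $k$ be the number of new machines that run a job of processing time $1$. Each of them runs exactly one such job and retains at most $K-2$ of its own jobs. This displaces at least $2k$ jobs, each of which takes time $1$ on another new machine. Hence $2k\le k$, and $k=0$. The old jobs are therefore scheduled on the old machines with makespan below $\frac32$, and $\mathcal I_0$ is a yes-instance. ∎

## 6 Conclusions and Future Work

### 6.1 Summary

Assuming $NP\ne RP$, we determined the randomized approximation threshold of restricted assignment for every load ratio up to $2$. For every fixed feasibility parameter in $[\frac12,1)$, the threshold is $\frac32$.

### 6.2 Future Work

**Larger load ratios.** For $\theta>2$ our upper and lower bounds do not meet. The value $2$ arises because a machine has $\frac16$ of spare fractional capacity, while a class may lose $\frac16$ of its load. We do not know whether $\frac32+\epsilon$ is attainable for every fixed $\varphi>0$.

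**Simpler algorithms.** Algorithm $\mathcal A_{FEAS}$ uses randomness only for exact matching. It would be interesting to avoid this step, to remove the loss of $\epsilon$, or to obtain a running time whose exponent does not depend on $\epsilon$.
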